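\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A first moment proof of Dalai's limit theorem for the binary deletion channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dalai proved that the capacity $C(d)$ of the binary channel with independent deletions of probability $d$ satisfies $\lim_{d\to1}C(d)/(1-d)=\inf_d C(d)/(1-d)$. Rahmati and Duman later showed that the ratio $C(d)/(1-d)$ is non-increasing. In this paper, both results are derived from the definition of capacity in terms of codes by computing one expectation. A code is punctured at random, its decoder is left unchanged, and a weighted sum of length and error probability is averaged. The argument uses no information inequality, no concentration bound and no estimate of finite length capacities.
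\end{abstract}

\section{Introduction}
The binary deletion channel $W^d$ removes each transmitted bit with probability $d$, independently of the others, and delivers the remaining bits in order, with no indication of their positions. Its capacity $C(d)$ is unknown. The bounds of Mitzenmacher and Drinea \cite{md} and of Fertonani and Duman \cite{fd} show that it is of order $1-d$ when $d$ is close to $1$, and Dalai \cite[Th.~2]{dalai} proved that there is an exact asymptotic constant, namely
\begin{equation}
\label{eq:main}
\lim_{d\to1}\frac{C(d)}{1-d}=\inf_{d\in(0,1)}\frac{C(d)}{1-d}.
\end{equation}
His proof compares $W^d$ with a channel that deletes a fixed number of bits, by means of Chernoff bounds and the uniform continuity of $C(d)$, and then invokes a genie aided bound from \cite{fd}.

A much shorter route was found by Rahmati and Duman \cite{rd}. They used the fact that a cascade of two deletion channels is a deletion channel to show that
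\begin{equation}
\label{eq:mono}
\frac{C(b)}{1-b}\leq\frac{C(a)}{1-a},\qquad 0<a<b<1,
\end{equation}
which implies \eqref{eq:main}. Their proof \cite[eqs.~(9)--(13)]{rd} starts from Dobrushin's expression of $C(d)$ as a limit of mutual informations \cite{dobrushin}. It combines the data processing inequality, a bound on the entropy of the intermediate length, an estimate of the speed of convergence in Dobrushin's limit, and Jensen's inequality. The version given by Papailiopoulos \cite[Lemma~11.1]{pap} starts from the same expression, and uses the chain rule and a passage to the limit in the block length.

The cascade can also be applied to codes, by letting the transmitter simulate its first stage. This idea is due to Mitzenmacher and Drinea \cite{md}, who used it to compare $W^d$ with the Poisson repeat channel. Aghajan and Duman \cite[Lemma~1 and Cor.~2]{ad} recently extended it to repetition laws of finite variance and recovered \eqref{eq:mono} as a special case. Theirs is the closest work to the present one. The difficulty on this route is that the simulated stage produces random words of random length, which have to be turned back into a block code.

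In this paper, we take the cascade from \cite{rd} and its use on codes from \cite{md,ad}, and we show that what remains can be done in one line. The same positions are removed from all codewords, so that every outcome of the first stage is already a block code, with the original decoder. A good outcome is then selected by averaging a weighted sum of its length and its error probability, a standard device of the probabilistic method. Since only the mean of the length enters, the argument applies to a single code of any length, and no fluctuation has to be controlled. The statements \eqref{eq:main} and \eqref{eq:mono} are not new; the contribution is a proof whose only tool is linearity of expectation.

\section{Definition of $C(d)$}
\label{sec:def}
Throughout, $0<d<1$, $0<\varepsilon<1/2$, and logarithms are to base $2$. A \emph{code} of length $n\geq1$ with $M\geq2$ messages is a pair of maps
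\[
f:\{1,\ldots,M\}\to\{0,1\}^n,\quad g:\{0,1\}^*\to\{1,\ldots,M\},
\]
where $\{0,1\}^*$ is the set of finite binary strings. Its \emph{rate} is $(\log M)/n$. Its \emph{error probability} on $W^d$ is $\Pr[g(W^d(f(U)))\neq U]$, where the message $U$ is uniform.

Let $R(d,\varepsilon)$ be the supremum of the rates of the codes with error probability at most $\varepsilon$ on $W^d$.\footnote{Long repetition codes qualify. The supremum is finite, since there are fewer than $2^{n+1}$ possible outputs and hence $(1-\varepsilon)M\leq 2^{n+1}$.} This quantity is monotone in $\varepsilon$. The capacity is the supremum of the rates attainable with arbitrarily small error probability, that is,
\begin{equation}
\label{eq:def}
C(d)=\lim_{\varepsilon\to0}R(d,\varepsilon).
\end{equation}

The proofs below use only \eqref{eq:def}. The next remark records the standard check that this is the same number as in \cite{dalai}.

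\begin{remark}
Let $C_n(d)=\frac1n\max I(X_1^n;W^d(X_1^n))$, with the maximum taken over the distributions of the $n$-bit input $X_1^n$. Dobrushin's coding theorem \cite{dobrushin}, which is the starting point of \cite{dalai}, states that $C_n(d)$ converges, and that any rate below the limit is attained, with any prescribed positive bound on the error probability, at all sufficiently large lengths. Thus $C(d)\geq\lim_n C_n(d)$. Conversely, a code with error probability at most $\varepsilon$ satisfies
\[
\frac{d^n}{2}\leq\varepsilon,\qquad (1-\varepsilon)\frac{\log M}{n}\leq C_n(d)+\frac1n .
\]
The first inequality holds because the output is empty with probability $d^n$, and it forces $n\to\infty$ as $\varepsilon\to0$. The second is Fano's inequality, and it then gives $C(d)\leq\lim_n C_n(d)$. In particular, requiring good codes at every large length does not change $C(d)$.
\end{remark}

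\section{Punctured codes}
For $x\in\{0,1\}^n$ and $S\subseteq\{1,\ldots,n\}$, let $x_S$ be the subsequence of $x$ in the positions $S$. To \emph{puncture} a code $(f,g)$ to $S$ means to send $f(u)_S$ in place of $f(u)$ for every message $u$, while keeping the decoder $g$.

The following lemma says that, on a channel with fewer deletions, a code can be shortened in proportion.

\begin{lemma}
\label{l:puncture}
Let $0<a<b<1$, let $\lambda=(1-b)/(1-a)$, and let $0<\varepsilon<\min\{1/2,1-\lambda\}$. Any code of length $n$ with error probability at most $\varepsilon^2$ on $W^b$ can be punctured to a code of length at most $(\lambda+\varepsilon)n$ with error probability at most $\varepsilon$ on $W^a$.
\end{lemma}
\begin{IEEEproof}
Let $e(S)$ be the error probability on $W^a$ of the code punctured to $S$. Draw $S$ by including each position independently with probability $\lambda$, independently of the message and of the channel. A bit of the original codeword reaches the decoder when its position is in $S$ and $W^a$ does not delete it. These events are independent and have probability $\lambda(1-a)=1-b$. So, averaged over $S$, the decoder sees the original codeword through $W^b$, and $\E[e(S)]\leq\varepsilon^2$. Since $\E|S|=\lambda n$,
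\begin{equation}
\label{eq:avg}
\E\left[\frac{|S|}{n}+\frac{e(S)}{\varepsilon}\right]\leq\lambda+\varepsilon<1.
\end{equation}
Fix an $S$ for which the sum in brackets is at most its mean. Both terms are non-negative, so $|S|\leq(\lambda+\varepsilon)n$ and $e(S)\leq\varepsilon$. This $S$ is not empty, because $e(\emptyset)=1-1/M\geq1/2$.
\end{IEEEproof}

The inequality of Rahmati and Duman follows at once.

\begin{theorem}
\label{th:mono}
The ratio $C(d)/(1-d)$ is non-increasing on $(0,1)$.
\end{theorem}
\begin{IEEEproof}
Let $a,b,\lambda,\varepsilon$ be as in Lemma~\ref{l:puncture}. Puncturing preserves the number of messages, so the lemma gives
\begin{equation}
\label{eq:rates}
R(b,\varepsilon^2)\leq(\lambda+\varepsilon)\,R(a,\varepsilon).
\end{equation}
Letting $\varepsilon\to0$ we get $C(b)\leq\lambda C(a)$, which is \eqref{eq:mono}.
\end{IEEEproof}

\section{The limit at $d=1$}
Dalai's theorem is now a statement about monotone functions.

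\begin{theorem}
\label{th:limit}
The ratio $C(d)/(1-d)$ has a limit as $d\to1$, and
\[
\lim_{d\to1}\frac{C(d)}{1-d}=\inf_{d\in(0,1)}\frac{C(d)}{1-d}.
\]
\end{theorem}
\begin{IEEEproof}
The ratio is non-negative and, by Theorem~\ref{th:mono}, non-increasing. It therefore tends to its infimum at the right end of the interval.
\end{IEEEproof}

The numerical bound of \cite{dalai} is recovered from the same computed value that was used there.

\begin{corollary}
\label{cor:bound}
\[
\lim_{d\to1}\frac{C(d)}{1-d}\leq0.4143.
\]
\end{corollary}
\begin{IEEEproof}
Fertonani and Duman \cite{fd} obtained numerically the bound $C(0.65)\leq0.145$. By Theorem~\ref{th:limit}, the limit is at most $0.145/0.35<0.4143$.
\end{IEEEproof}

The constant in Corollary~\ref{cor:bound} has since been lowered through better bounds at a single value of $d$. Recent computer assisted preprints report bounds that give $1/4$ from $d=0.65$ \cite{soysal} and $0.2218$ from $d=0.7$ \cite[Table~1]{pap}. Those computations play no role here.

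Finally, the proof does nothing to a code except discard some of its coordinates. A punctured linear encoder, for example, is still linear. Hence \eqref{eq:rates} and Theorems~\ref{th:mono} and~\ref{th:limit} hold, with the same proofs, when $R(d,\varepsilon)$ and $C(d)$ are defined using binary linear codes only.

\end{document}
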